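\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,palatino}
\usepackage[margin=27mm]{geometry}
\def\bs#1{\boldsymbol{#1}}
\def\sA{\mathrm{A}}\def\sB{\mathrm{B}}
\def\bX{\bs X}\def\bx{\bs x}\def\bU{\bs U}\def\bu{\bs u}\def\bv{\bs v}\def\bh{\bs h}
\def\ba{\bs a}\def\bA{\bs A}\def\bz{\bs z}\def\bZ{\bs Z}\def\bS{\bs S}\def\bV{\bs V}
\def\bF{\bs F}\def\bFt{\widetilde{\bs F}}\def\bG{\bs G}\def\bJ{\bs J}\def\bH{\bs H}
\def\bC{\bs C}\def\bD{\bs D}\def\bI{\bs I}\def\bL{\bs L}\def\bT{\bs T}\def\bO{\bs O}
\def\bbeta{\bs\beta}\def\bSigma{\bs\Sigma}\def\btheta{\bs\theta}\def\btau{\bs\tau}
\def\bgamma{\bs\gamma}\def\bOmega{\bs\Omega}\def\bPsi{\bs\Psi}\def\bDelta{\bs\Delta}
\def\bLam{\bs\Lambda_{\bbeta_\sB}}\def\bzero{\bs 0}
\def\Isc{\mathcal I}\def\Rsc{\mathcal R}\def\Esc{\mathcal E}\def\Fsc{\mathcal F}\def\Dsc{\mathcal D}
\def\cc{\mathfrak c}\def\real{\mathbb R}\def\half{\tfrac12}
\def\convdist{\stackrel{\mathcal D}{\longrightarrow}}
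\DeclareMathOperator{\vech}{vech}\DeclareMathOperator{\diag}{blockdiag}\DeclareMathOperator{\tr}{tr}
\def\bib{\vskip6pt\par\noindent\hangindent=1cm\hangafter=1}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\begin{document}

\centerline{\Large\bf Precise Generalized Linear Mixed Model Asymptotics}
\vskip1mm
\centerline{\Large\bf for Arbitrary Group Sizes}
\vskip5mm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip6mm
\centerline{\large\bf Abstract}
\vskip2mm

We find all limit distributions of the maximum likelihood estimator in a two-level generalized linear mixed model, dispersion parameter included. The only demand on the group sizes is that a non-vanishing fraction of them exceed one. The limits are normal scale mixtures, and they yield necessary and sufficient conditions for the known closed form results. In particular, the dispersion estimator has its generalized linear model limit if and only if the average group size diverges. General links are allowed and maximization is over any compact set with the true parameter in its interior. For Gaussian and log-link Gamma responses, two moments of the predictors suffice and we also treat unrestricted maximization, under a growth condition that is shown to be sharp.

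\section{Introduction}

We extend the main theorem of Bhaskaran \& Wand (2023) to essentially arbitrary group sizes and determine exactly when its conclusion is true. That theorem builds on Jiang \textit{et al.} (2022). It concerns $m$ groups with sizes $n_i$ and average size $n$, and states that the fixed effects, random effects covariance and dispersion estimators are asymptotically normal and mutually independent, with explicit variances. It requires that all the $n_i$ diverge at a common rate, that $n/m\to0$, that the link is canonical and that the predictors have eight moments.

Several related results are available. Nie (2007) obtained convergence rates when both $m$ and the group sizes grow. Maestrini \textit{et al.} (2024) derived second terms of the asymptotic covariances, keeping the same group size conditions. Lyu \& Welsh (2022) needed no relation between $m$ and $n$ for the linear random intercept model. The closest work is Gao \textit{et al.} (2026), which does likewise for canonical link random intercept models with a dispersion parameter. They show that some root of the likelihood equation is asymptotically normal. They assume that the smallest group size diverges, that the linear predictors stay in a compact set and that the normalized information converges. They also treat restricted maximum likelihood, group-level predictors and non-normal random effects, which we do not.

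All of these results are about data in which every group is large. Many data sets instead have numerous small groups and a few very large ones. Very large groups are known to cause non-normal limits in cluster-robust least squares inference (Chiang \textit{et al.}, 2023). We show that three features of the group sizes govern likelihood inference in mixed models:
\begin{itemize}
\item the closed form limit for the dispersion parameter holds exactly when the \emph{arithmetic} mean of the $n_i$ diverges;
\item the one for the mean and covariance matrix of the random coefficients holds exactly when the \emph{harmonic} mean diverges;
\item a group that holds a non-vanishing \emph{share} of the data can make the limit for the remaining fixed effects non-normal.
\end{itemize}
Likelihood ratio statistics have chi-squared limits in every case.

Section \ref{sec:model} sets out the model. The theorems are stated in Section \ref{sec:main} and proved in the supplement. Section \ref{sec:inf} gives their consequences for inference, and Section \ref{sec:gen} covers other exponential families.

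\section{Model Description and Maximum Likelihood Estimation}\label{sec:model}

The Gaussian, Gamma and Inverse Gaussian densities have, on their supports, the reproductive form
\begin{equation}
p(y;\eta,\phi)=\exp[\{y\eta-b(\eta)+c(y)\}/\phi-d(\phi)-e(y)],
\label{eq:fam}
\end{equation}
with natural parameter $\eta$ and dispersion parameter $\phi>0$. We observe $(\bX_{ij},Y_{ij})$ for $1\le i\le m$ and $1\le j\le n_i$. The $\bX_{ij}$ are independent copies of $\bX=(\bX_\sA^T,\bX_\sB^T)^T$, whose parts have lengths $d_\sA$ and $d_\sB$. The unobserved $\bU_i$ are independent copies of $\bU\sim N(\bzero,\bSigma^0)$, independent of the predictors. Given the predictors and the $\bU_i$, the responses are independent and
\begin{equation}
Y_{ij}\ \text{has density}\ p\big(\,\cdot\,;\zeta(t_{ij}),\phi^0\big),\qquad
t_{ij}=(\bbeta_\sA^0+\bU_i)^T\bX_{\sA ij}+(\bbeta_\sB^0)^T\bX_{\sB ij}.
\label{eq:model}
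\end{equation}

The known function $\zeta$ specifies the link. Write $E_{t,\phi}$ for expectation when $Y$ has density $p(\,\cdot\,;\zeta(t),\phi)$. Throughout, $\zeta$ is a continuously differentiable map from $\real$ into the interior of the natural parameter space, with
\begin{equation}
\zeta'(t)>0\qquad\text{and}\qquad\zeta'(t)+E_{t,\phi}(Y^4)\le Ce^{C|t|}
\label{eq:link}
\end{equation}
for some $C$ that is locally bounded in $\phi$. The mean, the weight and the score for $t$ are
$$\mu(t)\equiv b'(\zeta(t)),\qquad w(t)\equiv\zeta'(t)^2b''(\zeta(t)),\qquad s\equiv\zeta'(t)\{Y-\mu(t)\}/\phi .$$
Table \ref{tab:fam} lists the usual choices.

\begin{table}[h]
\centering
\begin{tabular}{llccccc}
\hline
family & link & $b(\eta)$ & $d(\phi)$ & $\zeta(t)$ & $w(t)$ & (B3) case\\
\hline
Gaussian & identity & $\half\eta^2$ & $\half\log\phi$ & $t$ & $1$ & (i)\\[0.5ex]
Gamma & log & $-\log(-\eta)$ & $\log\{\phi^{1/\phi}\Gamma(1/\phi)\}$ & $-e^{-t}$ & $1$ & (i)\\[0.5ex]
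Inverse Gaussian & log & $-(-2\eta)^{1/2}$ & $\half\log\phi$ & $-\half e^{-2t}$ & $e^{-t}$ & (ii)\\[0.5ex]
\hline
\end{tabular}
\caption{\textit{Three response models and the case of assumption (B3) that applies to each.}}
\label{tab:fam}
\end{table}

Bhaskaran \& Wand (2023) take $\zeta(t)=t$. For Gamma and Inverse Gaussian responses this does not quite define a model, because $\eta$ cannot be positive whereas a normally distributed linear predictor can. Our theory covers the following repair, for any $\epsilon>0$:
\begin{equation}
\zeta(t)=t\ \ \text{for } t\le-\epsilon,\qquad\zeta(t)=-\epsilon\exp(-1-t/\epsilon)\ \ \text{for } t>-\epsilon .
\label{eq:repair}
\end{equation}

Arrange the parameters in a column vector $\btheta=(\btau,\bgamma)$, where
$$\btau\equiv(\bbeta_\sA,\vech(\bSigma))\qquad\text{and}\qquad\bgamma\equiv(\bbeta_\sB,\phi).$$
The true value $\btheta^0$ lies in the open set $\Theta$ on which $\bSigma$ is positive definite and $\phi>0$. With $g_{\btau}$ denoting the $N(\bbeta_\sA,\bSigma)$ density, the log-likelihood given the predictors is
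$$\ell(\btheta)=\sum_{i=1}^m\log\int_{\real^{d_\sA}}\prod_{j=1}^{n_i}
p\big(Y_{ij};\zeta(\ba^T\bX_{\sA ij}+\bbeta_\sB^T\bX_{\sB ij}),\phi\big)\,g_{\btau}(\ba)\,d\ba .$$
Let $K$ be any compact subset of $\Theta$ with $\btheta^0$ in its interior, and let $\widehat\btheta$ be any measurable maximizer of $\ell$ over $K$. Theorem \ref{thm:global} deals with maximization over all of $\Theta$.

\section{Main Results}\label{sec:main}

The $n_i$ are non-random positive integers that may depend on $m$ in any way. Put $N\equiv\sum_in_i$ and $n\equiv N/m$. Our assumptions are:
\begin{itemize}
\item[(B1)] $m\to\infty$.
\item[(B2)] $\liminf m^{-1}\#\{i:n_i\ge2\}>0$.
\item[(B3)] $E(\bX\bX^T)$ is finite and nonsingular, and one of the following holds. In both, $q\ge2$ is arbitrary and $C_q$ is locally bounded in $\phi$.
\begin{itemize}
\item[(i)] $E_{t,\phi}|s|^q\le C_q$ for all $t$.
\item[(ii)] $E_{t,\phi}|s|^q\le C_qe^{C_q|t|}$ for all $t$, and $E\exp\{z(\Vert\bX_\sA\Vert^2+\Vert\bX_\sB\Vert)\}<\infty$ for all $z>0$.
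\end{itemize}
\end{itemize}
The bounds on $s$ involve only the family and the link. Section \ref{sec:verify} verifies them, and (\ref{eq:link}), for Table \ref{tab:fam}. It also shows that (\ref{eq:repair}) falls under case (i).

Define
$$\bOmega(\bu)\equiv E\big\{w\big((\bbeta_\sA^0+\bu)^T\bX_\sA+(\bbeta_\sB^0)^T\bX_\sB\big)\bX\bX^T\big\},\qquad
\bPsi\equiv\bOmega_{\sB\sB}-\bOmega_{\sB\sA}\bOmega_{\sA\sA}^{-1}\bOmega_{\sA\sB},$$
where subscripts denote blocks, and
$$\bLam\equiv[E\{\bPsi(\bU)\}]^{-1},\qquad\iota\equiv2d'(\phi^0)/\phi^0+d''(\phi^0),\qquad
\bJ(\bu)\equiv\diag\big(\bPsi(\bu)/\phi^0,\ \iota\big).$$
Let $\bG$ be the Fisher information of $g_{\btau}$ at $\btau^0$. Thus
$$\bG^{-1}=\diag\big(\bSigma^0,\ 2\bD_{d_\sA}^+(\bSigma^0\otimes\bSigma^0)\bD_{d_\sA}^{+T}\big),$$
where $\bD_{d_\sA}^+$ is the Moore-Penrose inverse of the duplication matrix. Let $\bF_k$ be the Fisher information at $\btheta^0$ of one group of size $k$, averaged over its predictors.

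Label the groups so that $n_1\ge n_2\ge\cdots\ge n_m$. We say that the group sizes have a \emph{limiting profile} if the limits
$$\nu_k\equiv\lim\frac{\#\{i:n_i=k\}}{m}\quad(k\ge1),\qquad\omega_i\equiv\lim\frac{n_i}{N}\quad(i\ge1),\qquad\kappa\equiv\lim\frac1n$$
exist. By diagonal selection, every sequence of designs has a subsequence with a limiting profile. Put
$$\nu_\infty\equiv1-\sum_{k\ge1}\nu_k\ge0,\qquad\omega_0\equiv1-\sum_{i\ge1}\omega_i-\kappa\sum_{k\ge1}k\nu_k\ge0 .$$
Here $\nu_\infty$ is the fraction of groups that are large, and $\omega_0$ is the fraction of the data in groups that are large but individually negligible. Lastly, let $\bs K_\kappa\equiv\diag(\bI,\sqrt\kappa\,\bI)$, partitioned according to $(\btau,\bgamma)$.

\begin{theorem}\label{thm:main}
Assume (B1)--(B3) and that the group sizes have a limiting profile. Then
$$\begin{bmatrix}\sqrt m\,(\widehat\btau-\btau^0)\\[0.5ex]\sqrt{mn}\,(\widehat\bgamma-\bgamma^0)\end{bmatrix}\convdist\Isc^{-1/2}\bZ,$$
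where $\Isc$ is the positive definite random matrix
\begin{equation}
\Isc\equiv\sum_{k\ge1}\nu_k\bs K_\kappa\bF_k\bs K_\kappa+
\begin{bmatrix}\nu_\infty\bG&\bO\\[0.5ex]\bO&\ \omega_0E\{\bJ(\bU)\}+\sum_{i\ge1}\omega_i\bJ(\bU_i)\end{bmatrix}
\label{eq:info}
\end{equation}
and $\bZ\sim N(\bzero,\bI)$ is independent of $\bU_1,\bU_2,\ldots$.
\end{theorem}

The next theorem does not assume a limiting profile. Statement (\ref{eq:BW}) in it is the conclusion of Theorem 1 of Bhaskaran \& Wand (2023).

\begin{theorem}\label{thm:iff}
Assume (B1)--(B3).
\begin{itemize}
\item[(a)] $\sqrt{mn}\,(\widehat\phi-\phi^0)\convdist N(0,1/\iota)$ if and only if $n\to\infty$.
\item[(b)] $\sqrt m\,(\widehat\btau-\btau^0)\convdist N(\bzero,\bG^{-1})$ if and only if $m^{-1}\sum_in_i^{-1}\to0$.
\item[(c)] The joint convergence
\begin{equation}
\sqrt m\begin{bmatrix}\widehat\bbeta_\sA-\bbeta_\sA^0\\[0.5ex]\sqrt n(\widehat\bbeta_\sB-\bbeta_\sB^0)\\[0.5ex]\vech(\widehat\bSigma-\bSigma^0)\\[0.5ex]\sqrt n(\widehat\phi-\phi^0)\end{bmatrix}
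\convdist N\left(\bzero,{\setlength\arraycolsep{2pt}\begin{bmatrix}\bSigma^0&\bO&\bO&\bO\\[0.5ex]\bO&\phi^0\bLam&\bO&\bO\\[0.5ex]
\bO&\bO&2\bD_{d_\sA}^+(\bSigma^0\otimes\bSigma^0)\bD_{d_\sA}^{+T}&\bO\\[0.5ex]\bO&\bO&\bO&1/\iota\end{bmatrix}}\right)
\label{eq:BW}
\end{equation}
holds if and only if $m^{-1}\sum_in_i^{-1}\to0$ and, in addition, either $\max_in_i/N\to0$ or $\bPsi(\bU)$ is almost surely constant.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:global}
(a) Consider the Gaussian or the Gamma model of Table \ref{tab:fam} and assume (B1)--(B3). If $\liminf n>d_\sA+d_\sB$ and $\log(n)/m\to0$ then, with probability tending to one, $\ell$ attains its supremum over $\Theta$ and all of its maximizers lie in $K$. Hence the limits above hold for the unrestricted maximum likelihood estimator.

(b) Let $\epsilon>0$ and let the total sample sizes satisfy $\log(n)/m\ge\epsilon$. Then there are group sizes with these totals and a Gaussian random intercept model, satisfying (B1)--(B3), such that $\liminf P(\sup_\Theta\ell>\max_K\ell)>2/3$ for every $K$.
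\end{theorem}

The proofs are in Sections \ref{sec:proofMain}--\ref{sec:proofGlobal} of the supplement. We add the following remarks.
\begin{itemize}
\item[1.] In the Gaussian and Gamma models $w=1$. So $\bPsi$ is constant, and (B3) says only that $\bOmega=E(\bX\bX^T)$ is finite and invertible, which is needed to define $\bLam$. Then (\ref{eq:BW}) is equivalent to divergence of the harmonic mean of the $n_i$. Theorems \ref{thm:iff} and \ref{thm:global}(a) thus contain the Gaussian case of the earlier theorem. Two moments replace eight, no balance is required, and $\log(n)/m\to0$ replaces $n/m\to0$. The last condition is needed only for unrestricted maximization.
\item[2.] If $n\to\infty$ then $\kappa=0$ and
\begin{equation}
\Isc=\diag\Big(\sum_{k\ge1}\nu_k(\bF_k)_{\btau\btau}+\nu_\infty\bG,\ \ \bPsi_\omega/\phi^0,\ \ \iota\Big),
\label{eq:kappaZero}
\end{equation}
where $\bPsi_\omega\equiv\omega_0E\{\bPsi(\bU)\}+\sum_{i\ge1}\omega_i\bPsi(\bU_i)$. So $\widehat\btau$, $\widehat\bbeta_\sB$ and $\widehat\phi$ are asymptotically independent. This holds even when every group but one has size two.
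\item[3.] Divergence of all the $n_i$ together with $n/m\to0$ does not imply (\ref{eq:BW}). Take $n_2=\cdots=n_m=\lceil\sqrt m\,\rceil$ and $n_1=mn_2$ in the Inverse Gaussian model of Table \ref{tab:fam}, with a random intercept of variance $\sigma^2$. Then $\omega_0=\omega_1=\half$ and $\bPsi(u)=e^{-u}\bPsi(0)$. The limit for $\widehat\bbeta_\sB$ is a normal scale mixture with random covariance matrix $2\phi^0\bLam/\{1+\exp(-U_1-\half\sigma^2)\}$.
\item[4.] Power law sizes produce small and dominant groups together. For $n_i=\lceil(m/i)^2\rceil$ we get $\kappa=0$, $\omega_i=6/(\pi i)^2$ and $\nu_k=(k-1)^{-1/2}-k^{-1/2}$ for $k\ge2$. The classical case of a fixed common size $k$ is $\nu_k=1$ and $\kappa=1/k$.
\item[5.] Theorem \ref{thm:global}(b) shows that $K$ cannot be replaced by $\Theta$ in the generality of Theorem \ref{thm:main}. We have not proved an analogue of Theorem \ref{thm:global}(a) for other families and links.
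\end{itemize}

\section{Asymptotically Valid Inference}\label{sec:inf}

Bhaskaran \& Wand (2023) proposed the confidence interval
\begin{equation}
\widehat\phi\pm\Phi^{-1}(1-\half\alpha)\big[\{2d'(\widehat\phi)/\widehat\phi+d''(\widehat\phi)\}mn\big]^{-1/2},
\label{eq:CI}
\end{equation}
where $\Phi$ is the standard normal distribution function. The next result gives its exact range of validity. It also gives a method that is valid for every parameter and every design.

\begin{corollary}\label{cor:inf}
Assume (B1)--(B3).
\begin{itemize}
\item[(a)] If $n\to\infty$ then the coverage probability of (\ref{eq:CI}) tends to $1-\alpha$. Otherwise its limit inferior is less than $1-\alpha$.
\item[(b)] Let $\widetilde\btheta$ maximize $\ell$ over $K$ with $q$ specified coordinates held at their true values. Then $2\{\ell(\widehat\btheta)-\ell(\widetilde\btheta)\}\convdist\chi^2_q$.
\end{itemize}
\end{corollary}

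The proof is in Section \ref{sec:proofIff}. By part (b), profile likelihood intervals can be used without deciding which groups are small, large or dominant. They remain valid when the estimator is not asymptotically normal.

\section{General Exponential Family Extension}\label{sec:gen}

Replace $d(\phi)+e(y)$ in (\ref{eq:fam}) by a function $\widetilde d(y,\phi)$ that is continuously differentiable in $\phi$, with the support not depending on the parameters. Put $\widetilde s\equiv\partial\log p/\partial\phi$ and require the bound in (B3) for $\widetilde s$ as well as for $s$. The proof in Section \ref{sec:proofMain} is written to cover this setting. Theorem \ref{thm:main} and Corollary \ref{cor:inf}(b) hold with $\iota$ in $\bJ(\bu)$ replaced by $\iota(\bu)\equiv E(\widetilde s^{\,2}\,|\,\bU=\bu)$. When $n\to\infty$ this gives
$$\sqrt{mn}\,(\widehat\phi-\phi^0)\convdist\Big[\omega_0E\{\iota(\bU)\}+\sum_{i\ge1}\omega_i\,\iota(\bU_i)\Big]^{-1/2}Z,\qquad Z\sim N(0,1).$$
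Dominant groups leave $\widehat\phi$ unaffected in the reproductive families because there $\iota(\bu)$ is constant.

The proofs also apply when $\phi$ is known, on deleting that coordinate. Theorem \ref{thm:main}, Theorem \ref{thm:iff}(b),(c) and Corollary \ref{cor:inf}(b) therefore hold for logistic mixed models under (B3)(i) and for Poisson log-linear mixed models under (B3)(ii). This extends the maximum likelihood results of Jiang \textit{et al.} (2022) in the same way.

\section*{References}

\bib Bhaskaran, A. \& Wand, M.P. (2023). Dispersion parameter extension of precise generalized linear mixed model asymptotics. \textit{Statistics and Probability Letters}, \textbf{193}, 109691.

\bib Chiang, H.D., Sasaki, Y. \& Wang, Y. (2023). Genuinely robust inference for clustered data. arXiv:2308.10138.

\bib Gao, Z., Mo, H. \& Lyu, Z. (2026). Asymptotic theory for restricted maximum likelihood estimators in generalized linear mixed models. arXiv:2609.13862.

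\bib Jiang, J., Wand, M.P. \& Bhaskaran, A. (2022). Usable and precise asymptotics for generalized linear mixed model analysis and design. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{84}, 55--82.

\bib Lyu, Z. \& Welsh, A.H. (2022). Increasing cluster size asymptotics for nested error regression models. \textit{Journal of Statistical Planning and Inference}, \textbf{217}, 52--68.

\bib Maestrini, L., Bhaskaran, A. \& Wand, M.P. (2024). Second term improvement to generalized linear mixed model asymptotics. \textit{Biometrika}, \textbf{111}, 1077--1084.

\bib Nie, L. (2007). Convergence rate of MLE in generalized linear and nonlinear mixed-effects models: theory and applications. \textit{Journal of Statistical Planning and Inference}, \textbf{137}, 1787--1804.

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
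\setcounter{equation}{0}\setcounter{section}{0}
\begin{center}
{\Large Supplement for:}\\[3mm]
{\Large\bf Precise Generalized Linear Mixed Model Asymptotics\\[1mm] for Arbitrary Group Sizes}
\end{center}

\section{Introduction}

Laplace approximation, on which the earlier proofs rest, is not available for groups of bounded size. We work instead with Hellinger distances and obtain bounds that are uniform in the group size.

Several ideas are borrowed. The passage from the likelihood ratio process to the estimator follows the scheme of Ibragimov \& Has'minskii (1981). The limit is of the mixed normal type studied by Jeganathan (1982). Lemma \ref{lem:dqm} is a uniform version of the principle that quadratic mean differentiability survives loss of information (Le Cam \& Yang, 1988). Lemma \ref{lem:large} is an integrated likelihood expansion of the kind used by Bickel \& Kleijn (2012). Discarding observations to bound a mixed model likelihood ratio is in the spirit of Jiang (2013).

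\section{Proof of Theorem \ref{thm:main}}\label{sec:proofMain}

We first study a single group. We then find the limit of the full likelihood ratio process and bound its tails.

\subsection{Notation and Standard Facts}\label{sec:notation}

The symbols $C$ and $\cc$ denote positive constants that may change from line to line and do not depend on $m$ or the group sizes. Unsubscripted $P$ and $E$ refer to $\btheta^0$, and $\Vert\cdot\Vert_2$ is the $L^2(P)$ norm.

For a generic group let $\bA\equiv\bbeta_\sA+\bU$, which has density $g_{\btau}$. Given $\bA=\ba$, its observations are independent with a common density $f_{\ba,\bgamma}(\bx,y)$, taken relative to the law of $\bX$ in the first argument. Let $\Fsc_{\ba,\bgamma}$ be their joint distribution function. The first $k$ observations, denoted by $\Dsc_k$, have density
$$p_{k,\btheta}=\int\prod_{j\le k}f_{\ba,\bgamma}(\bX_j,Y_j)\,g_{\btau}(\ba)\,d\ba .$$
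Put $R_k(\btheta)\equiv p_{k,\btheta}/p_{k,\btheta^0}$ and $\rho_k(\btheta)\equiv E\{R_k(\btheta)^{1/2}\}$. Since $R_k$ is a martingale in $k$, the affinity $\rho_k$ is non-increasing in $k$. Let $\bs s_j\equiv(s_j\bX_{\sB j},\widetilde s_j)$ be the $\bgamma$-score of $f_{\bA,\bgamma}$ at observation $j$ and define, at $\btheta^0$,
$$\bV_k\equiv\Big(\nabla_{\btau}\log g_{\btau}(\bA),\ k^{-1/2}\sum_{j\le k}\bs s_j\Big),\qquad\bS_k\equiv E(\bV_k|\Dsc_k),\qquad\bFt_k\equiv E(\bS_k\bS_k^T).$$

\textit{Differentiation under the integral.} Fix $\eta_0$. From the moment generating function of $Y$,
$$\exp[\{b(\eta)-b(\eta_0)\}/\phi]\ge e^{(\eta-\eta_0)y/\phi}\min\{P_{\eta_0,\phi}(Y\ge y),P_{\eta_0,\phi}(Y\le y)\}.$$
So $y\eta-b(\eta)$ is bounded above in $\eta$ for almost every $y$. Hence $p$ and $\partial p/\partial\phi$ are bounded in $t$, locally uniformly in $\phi$, and by (\ref{eq:link}) $\partial p/\partial t$ grows at most exponentially. It follows that $p_{k,\btheta}$ is positive and continuously differentiable in $\btheta$, and that its score is the conditional expectation of the complete data score. In particular $\bS_k$ is the group score with its $\bgamma$ part divided by $\sqrt k$, and $\bF_k=\diag(\bI,\sqrt k\bI)\,\bFt_k\,\diag(\bI,\sqrt k\bI)$. The group scores form a martingale, so $\bF_k$ is non-decreasing in $k$.

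\textit{Score moments.} In family (\ref{eq:fam}) the variable $Y\eta-b(\eta)+c(Y)$ has cumulant generating function $z\mapsto d(1/(z+1/\phi))-d(\phi)$. So $\widetilde s$ has all moments, its law does not depend on $t$, and its variance at $\phi^0$ is $\iota$. In the setting of Section \ref{sec:gen} its moments are bounded by assumption. Since the linear predictor is normal given $\bX$, (B3) shows that for each $q\ge2$ and each compact set of $\btheta$ values
\begin{equation}
\big\{E_{\btheta}(\Vert\bs s_j\Vert^q\,|\,\bX_j)\big\}^{2/q}\le\psi(\bX_j),\qquad E\{\psi(\bX)\}<\infty .
\label{eq:env}
\end{equation}
Here $\psi(\bx)=C(1+\Vert\bx\Vert^2)$ in case (i) and $\psi(\bx)=C\exp\{C(\Vert\bx_\sA\Vert^2+\Vert\bx_\sB\Vert)\}$ in case (ii).

\textit{Regularity.} By the same moment bounds and dominated convergence, the models $f_{\ba,\bgamma}$, indexed by $(\ba,\bgamma)$, and $g_{\btau}(\ba)\prod_{j\le k}f_{\ba,\bgamma}$, indexed by $\btheta$, have finite and continuous Fisher information. Their root densities are pointwise continuously differentiable, and so are continuously differentiable as maps into $L^2$ (Bickel \textit{et al.}, 1993, Proposition 2.1.1). Differentiating $E_{t,\phi}(Y)=\mu$ and $E_{t,\phi}(Y^2)=\mu^2+\phi b''$ in $\phi$ shows that $E_{t,\phi}(s\widetilde s)=0$ and that $\widetilde s$ is not degenerate. The information of $f_{\ba,\bgamma}$ at $(\bbeta_\sA^0+\bu,\bgamma^0)$ is therefore the positive definite matrix
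$$\bH\equiv\diag\big(\bOmega(\bu)/\phi^0,\ \iota\big),\qquad\text{and}\qquad\bJ(\bu)=\bH_{\bgamma\bgamma}-\bH_{\bgamma\ba}\bH_{\ba\ba}^{-1}\bH_{\ba\bgamma}.$$
Also $E\{\bJ(\bU)\}$ is finite, since $\bJ\le\bH_{\bgamma\bgamma}$.

\textit{Kiefer's inequality.} If $\widehat\Fsc_k$ is the empirical distribution function of $k$ independent vectors with distribution function $\Fsc$ then
\begin{equation}
P(\Vert\widehat\Fsc_k-\Fsc\Vert_\infty\ge z)\le C\exp(-kz^2),\qquad z\ge0,
\label{eq:kiefer}
\end{equation}
where $C$ depends only on the dimension (Kiefer, 1961).

\subsection{Identification}

\begin{lemma}\label{lem:pairs}
(a) If $\btheta\in\Theta$ and $\btheta\ne\btheta^0$ then $\rho_2(\btheta)<1$. (b) $\bF_k$ is positive definite for all $k\ge2$.
\end{lemma}

\begin{proof}
For (a), suppose $\rho_2(\btheta)=1$ and put $\dot\btheta=\btheta-\btheta^0$. For (b) it suffices to take $k=2$, and we suppose $\dot\btheta^T\bF_2\dot\btheta=0$. We show in both cases that the components $\dot\bbeta=(\dot\bbeta_\sA,\dot\bbeta_\sB)$, $\dot\bSigma$ and $\dot\phi$ of $\dot\btheta$ vanish.

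Given predictors $\bx_1,\bx_2$, the linear predictors $t_1,t_2$ are jointly normal. The conditional means of $Y_1$, $Y_1Y_2$ and $Y_1^2$ are
\begin{equation}
E_{\btheta}\{\mu(t_1)\},\qquad E_{\btheta}\{\mu(t_1)\mu(t_2)\},\qquad E_{\btheta}\{\mu(t_1)^2+\phi b''(\zeta(t_1))\}.
\label{eq:three}
\end{equation}
In case (a) these agree at $\btheta$ and $\btheta^0$ for almost all $(\bx_1,\bx_2)$. In case (b) their derivatives at $\btheta^0$ in direction $\dot\btheta$ vanish. This is because each derivative is a covariance with the directional score, all second moments involved being locally bounded. By (\ref{eq:link}), $\mu$ and $\mu'$ grow at most exponentially. So the first two quantities and their derivatives are continuous in $(\bx_1,\bx_2)$, and the statements about them hold for all $\bx_1,\bx_2$ in the support of $\bX$.

Take $\bx_1=\bx_2=\bx$ with $\bx_\sA\ne\bzero$. Let $D$ be the difference of the two normal densities of $t_1$ in case (a), and the directional derivative of that density in case (b). Then $\int\mu^rD=0$ for $r=0,1,2$. Also $D$ has the sign of a polynomial of degree at most two. Suppose that this polynomial is not zero. Multiply $D(t)$ by $\mu(t)-\mu(t^*)$ for each of its at most two sign changes $t^*$. As $\mu$ is strictly increasing, the product has one strict sign almost everywhere, yet it integrates to zero. Hence $D=0$, that is,
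\begin{equation}
\bx^T\dot\bbeta=0\qquad\text{and}\qquad\bx_\sA^T\dot\bSigma\bx_\sA=0 .
\label{eq:diag}
\end{equation}
If $\bx_\sA=\bzero$ then $t_1$ is non-random and (\ref{eq:diag}) follows from $\mu'>0$. The support of $\bX$ spans the whole space, so $\dot\bbeta=\bzero$.

Along the line $\btheta^0+z\dot\btheta$ the marginal laws of $t_1$ and $t_2$ are now constant. Suppose that $\bx_{\sA1}$ and $\bx_{\sA2}$ are linearly independent. The derivative of a bivariate normal density with respect to the covariance equals its mixed second partial derivative (Plackett, 1954). Integration by parts gives
$$\frac{d}{dz}E_{\btheta^0+z\dot\btheta}\{\mu(t_1)\mu(t_2)\}=\bx_{\sA1}^T\dot\bSigma\bx_{\sA2}\ E_{\btheta^0+z\dot\btheta}\{\mu'(t_1)\mu'(t_2)\}.$$
The last expectation is positive, so $\bx_{\sA1}^T\dot\bSigma\bx_{\sA2}=0$. For dependent vectors the same follows from (\ref{eq:diag}). Thus $\dot\bSigma=\bO$. The third quantity in (\ref{eq:three}) then gives $\dot\phi=0$.
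\end{proof}

\begin{lemma}\label{lem:sep}
Let $M<\infty$ and let $\Gamma$ be a compact set of $\bgamma$ values. There is $\cc>0$ such that
$$\Vert\Fsc_{\ba',\bgamma}-\Fsc_{\ba,\bgamma^0}\Vert_\infty\ge\cc\min\big(1,\Vert\ba'-\ba\Vert+\Vert\bgamma-\bgamma^0\Vert\big)$$
for all $\Vert\ba\Vert\le M$, $\ba'\in\real^{d_\sA}$ and $\bgamma\in\Gamma$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence along which the left-hand side divided by the minimum tends to zero, with $\ba\to\ba^*$ and $\bgamma\to\bgamma^*$. Then $\Fsc_{\ba',\bgamma}\to\Fsc_{\ba^*,\bgamma^0}$ uniformly.

Suppose that $\Vert\ba'\Vert\to\infty$ and $\ba'/\Vert\ba'\Vert\to\bv$ along a subsequence. By (B3) there is a bounded half-open rectangle $B$ with $P(\bX\in B)>0$ on which $\bv^T\bx_\sA$ is bounded away from zero. Say it is positive there, the other case being symmetric. The linear predictor under $(\ba',\bgamma)$ tends to $\infty$ uniformly on $B$. An exponential family is stochastically increasing in its natural parameter. So, for all $t^*$ and $y$,
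$$P_{\ba^*,\bgamma^0}(Y>y\,|\,\bX\in B)\ge P_{t^*,\phi^*}(Y>y).$$
Hence $E_{\ba^*,\bgamma^0}(Y|\bX\in B)\ge\mu(t^*)$ for all $t^*$. This is impossible, since $B$ is bounded and $\mu$ is strictly increasing.

We may therefore assume that $\ba'$ converges. Comparison of conditional means and variances shows that $(\ba',\bgamma)\to(\ba^*,\bgamma^0)$. Now $f_{\ba,\bgamma}$ is continuously differentiable as a map into $L^1$. Along a subsequence,
$$(f_{\ba',\bgamma}-f_{\ba,\bgamma^0})\big/(\Vert\ba'-\ba\Vert+\Vert\bgamma-\bgamma^0\Vert)\to\bv^T\nabla f_{\ba^*,\bgamma^0}\quad\text{in }L^1$$
for some $\bv\ne\bzero$. The limit integrates to zero over every lower orthant and so vanishes. This contradicts positive definiteness of $\bH$.
\end{proof}

\subsection{Expansions for a Single Group}

\begin{lemma}\label{lem:dqm}
The variables $\Vert\bS_k\Vert^2$, $k\ge1$, are uniformly integrable. As $\bv=(\bv_1,\bv_2)\to\bzero$,
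$$\sup_{k\ge1}\big\Vert R_k(\btau^0+\bv_1,\bgamma^0+k^{-1/2}\bv_2)^{1/2}-1-\half\bv^T\bS_k\big\Vert_2=o(\Vert\bv\Vert).$$
\end{lemma}

\begin{proof}
Split $\bs s_j$ according to whether $\Vert\bs s_j\Vert\le M$, and center both parts given $\bA$. The normalized sum of the first parts has fourth moment at most $CM^4$. That of the second parts has second moment at most $E\{\Vert\bs s_1\Vert^2I(\Vert\bs s_1\Vert>M)\}$. So the $\Vert\bV_k\Vert^2$ are uniformly integrable, and by Jensen's inequality so are the $\Vert\bS_k\Vert^2$.

Take any sequence of pairs $(k,\bv)$ with $\epsilon\equiv\Vert\bv\Vert\to0$, and put $V\equiv\bv^T\bV_k/(2\epsilon)$. Write the square root of the likelihood ratio of $(\bA,\Dsc_k)$ as $1+\xi=\prod_{j=0}^k(1+\xi_j)$, where factor $0$ comes from $g_{\btau}$ and factor $j$ from observation $j$. Differentiability in $L^2$ gives $\xi_0=\half\bv_1^T\nabla_{\btau}\log g_{\btau^0}(\bA)+o_P(\epsilon)$ and, for $j\ge1$,
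$$\xi_j=\half k^{-1/2}\bv_2^T\bs s_j+r_j,\qquad kE(r_j^2)=o(\epsilon^2).$$
Thus $\sum_jE(\xi_j^2)=O(\epsilon^2)$. Given $\bA$ the $r_j$ are independent, with $E(r_j|\bA)=E(\xi_j|\bA)=-\half E(\xi_j^2|\bA)$. Hence $\sum_jr_j=o_P(\epsilon)$, and taking logarithms shows that $\xi/\epsilon-V\to0$ in probability.

The complete data information for $\bv$ does not depend on $k$ and is continuous in $\btheta$. Integrating the $L^2$ derivative of the root density along the segment from $\bzero$ to $\bv$ gives $E(\xi/\epsilon)^2\le E(V^2)+o(1)$. So $\xi/\epsilon-V$ is bounded in $L^2$, and uniform integrability of $V^2$ gives $E\{V(\xi/\epsilon-V)\}\to0$. Therefore
$$E(\xi/\epsilon-V)^2=E(\xi/\epsilon)^2-E(V^2)-2E\{V(\xi/\epsilon-V)\}\to0 .$$

Finally, $R_k^{1/2}=[E\{(1+\xi)^2|\Dsc_k\}]^{1/2}$. By the conditional Minkowski inequality this is a $1$-Lipschitz function of $\xi\in L^2$. With $V_M\equiv VI(|V|\le M)$ and $M$ fixed, replacing $\xi$ by $\epsilon V_M$ changes it by at most $o(\epsilon)+\epsilon\Vert V-V_M\Vert_2$. Also
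$$[E\{(1+\epsilon V_M)^2|\Dsc_k\}]^{1/2}=1+\epsilon E(V_M|\Dsc_k)+O(\epsilon^2M^2)$$
with a non-random error bound. So $\Vert R_k^{1/2}-1-\epsilon E(V|\Dsc_k)\Vert_2\le o(\epsilon)+2\epsilon\Vert V-V_M\Vert_2$. Let $M\to\infty$ and use uniform integrability.
\end{proof}

Let $(\bT_{\ba},\bT_{\bgamma})$ be $k^{-1/2}$ times the sum over $\Dsc_k$ of the scores of $f_{\ba,\bgamma}$ at $(\bA,\bgamma^0)$. Put $\bDelta_k\equiv\bT_{\bgamma}-\bH_{\bgamma\ba}\bH_{\ba\ba}^{-1}\bT_{\ba}$. Given $\bU$, the central limit theorem gives $\bDelta_k\convdist N(\bzero,\bJ(\bU))$.

\begin{lemma}\label{lem:large}
Let $k\to\infty$, $\btau_k\to\btau^0$ and $\bv_k\to\bv$. Then
\begin{equation}
R_k(\btau_k,\bgamma^0+k^{-1/2}\bv_k)=\exp\{\bv^T\bDelta_k-\half\bv^T\bJ(\bU)\bv\}+o_P(1).
\label{eq:large}
\end{equation}
Moreover $\bFt_k\to\bFt_\infty\equiv\diag(\bG,E\{\bJ(\bU)\})$, and $\bFt_k\ge\cc\bI$ for all $k\ge2$.
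\end{lemma}

\begin{proof}
Write $R_k$ for the left-hand side of (\ref{eq:large}) and $R_k^*$ for the exponential on the right. Condition on $\bA=\ba$. Let $\Pi_k$ be the posterior law of $\bz=\sqrt k(\ba'-\ba)$ in the model $\{f_{\ba',\bgamma^0}\}$ with prior $g_{\btau^0}$. Then $R_k=\int\Xi_k\,d\Pi_k$, where $\Xi_k(\bz)$ is the complete data likelihood ratio with latent value $\ba+\bz/\sqrt k$.

This model is differentiable in quadratic mean with nonsingular information, and the prior density is continuous and positive. Lemma \ref{lem:sep} and (\ref{eq:kiefer}) provide uniformly consistent tests of $\ba$ against $\Vert\ba'-\ba\Vert\ge\epsilon$ for each $\epsilon>0$. These are the hypotheses of the Bernstein--von Mises theorem (van der Vaart, 1998, Theorem 10.1). It states that the total variation distance between $\Pi_k$ and $\Pi_k^*\equiv N(\bH_{\ba\ba}^{-1}\bT_{\ba},\bH_{\ba\ba}^{-1})$ tends to zero in probability.

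Local asymptotic normality of $f_{\ba,\bgamma}$ (van der Vaart, 1998, Theorem 7.2) gives, for each $\bz$,
$$\Xi_k(\bz)=\Xi_k^*(\bz)+o_P(1),\qquad\Xi_k^*(\bz)\equiv\exp(\bv^T\bT_{\bgamma}-\bv^T\bH_{\bgamma\ba}\bz-\half\bv^T\bH_{\bgamma\bgamma}\bv).$$
The $\Pi_k^*$ have bounded densities and tight means. So bounded convergence gives, for each $M$,
$$R_k\ge\int\min(\Xi_k,M)\,d\Pi_k=\int\min(\Xi_k^*,M)\,d\Pi_k^*+o_P(1).$$
As $M\to\infty$ the last integral tends to $\int\Xi_k^*\,d\Pi_k^*=R_k^*$, uniformly over bounded values of $(\bT_{\ba},\bT_{\bgamma})$. Hence $(R_k^*-R_k)^+\to0$ in probability given $\bA=\ba$, and therefore also unconditionally.

Unconditionally, $E(R_k)=1$ and $R_k^*$ converges in distribution to a variable with mean one. So does $\min(R_k,R_k^*)$. By Fatou's lemma $E(R_k-R_k^*)^+=1-E\min(R_k,R_k^*)\to0$. This proves (\ref{eq:large}).

By Lemma \ref{lem:sep} and the Glivenko--Cantelli theorem, $\bA$ is determined by the infinite sequence of observations. The $\btau$ part of $\bS_k$ thus tends to $\nabla_{\btau}\log g_{\btau^0}(\bA)$ by martingale convergence. For the $\bgamma$ part $\bS_{k2}$, compare Lemma \ref{lem:dqm} with (\ref{eq:large}) at $(\btau^0,\bgamma^0+k^{-1/2}\epsilon\bv)$. For fixed $\epsilon$ this gives
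$$\bv^T\bS_{k2}=(2/\epsilon)\big[\exp\{\half\epsilon\bv^T\bDelta_k-\tfrac14\epsilon^2\bv^T\bJ(\bU)\bv\}-1\big]+o_P(1)+r_{k,\epsilon},$$
where $\sup_k\Vert r_{k,\epsilon}\Vert_2\to0$ as $\epsilon\to0$. Letting $k\to\infty$ and then $\epsilon\to0$ yields $\bS_{k2}-\bDelta_k\to0$ in probability. So $\bS_k\convdist(\nabla_{\btau}\log g_{\btau^0}(\bA),\bJ(\bU)^{1/2}\bZ)$ with $\bZ$ standard normal and independent of $\bU$. Uniform integrability gives $\bFt_k\to\bFt_\infty$. This limit is positive definite, so the last claim follows from Lemma \ref{lem:pairs}(b).
\end{proof}

\subsection{The Limit of the Likelihood Ratio Process}

For $\bh=(\bh_1,\bh_2)$ put
$$\btheta_{\bh}\equiv(\btau^0+\bh_1/\sqrt m,\ \bgamma^0+\bh_2/\sqrt N),\qquad\Rsc(\bh)\equiv\exp\{\ell(\btheta_{\bh})-\ell(\btheta^0)\}.$$

\begin{lemma}\label{lem:fidi}
The matrix $\Isc$ is positive definite, and the finite-dimensional distributions of $\Rsc$ converge to those of $\Rsc_\infty(\bh)\equiv\exp(\bh^T\Isc^{1/2}\bZ-\half\bh^T\Isc\bh)$.
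\end{lemma}

\begin{proof}
Fix finitely many values of $\bh$. All convergence statements below are joint over them.

\textit{Dominant groups.} Let $L\le\infty$ be the number of $i\ge1$ with $\omega_i>0$. For each such $i$, Lemma \ref{lem:large} shows that the log-likelihood ratio of group $i$ converges in distribution to
$$\sqrt{\omega_i}\,\bh_2^T\bJ(\bU_i)^{1/2}\bZ_i-\half\omega_i\bh_2^T\bJ(\bU_i)\bh_2,$$
with independent standard normal $\bZ_i$. The sum of these limits converges in $L^1$. If $L<\infty$ put $l=L$. Otherwise let $l\to\infty$ so slowly that $l/m\to0$, that $\sum_{i\le l}n_i/N\to\sum_{i\ge1}\omega_i$, and that the log-likelihood ratio of the first $l$ groups converges in distribution to the whole sum. This is possible because weak convergence is metrizable. In both cases $\max_{i>l}n_i/N\to0$; in the second, use $n_l/N\le1/l$.

\textit{Information in the other groups.} Put $\bC_i\equiv\diag(m^{-1/2}\bI,(n_i/N)^{1/2}\bI)$, so that $\sum_i\Vert\bC_i\Vert^2\le2$ in operator norm. Let $\Isc_0$ be (\ref{eq:info}) without the terms $\omega_i\bJ(\bU_i)$. We claim that
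\begin{equation}
\sum_{i>l}\bC_i\bFt_{n_i}\bC_i\to\Isc_0 .
\label{eq:I0}
\end{equation}
The groups of size $k$ contribute $\nu_k\bs K_\kappa\bF_k\bs K_\kappa$ in the limit. For groups larger than $k_1$, replacing $\bFt_{n_i}$ by $\bFt_\infty$ costs at most $2\sup_{k>k_1}\Vert\bFt_k-\bFt_\infty\Vert$. The two diagonal blocks of $\bFt_\infty$ then receive limiting weights $1-\sum_{k\le k_1}\nu_k$ and $1-\sum_{i\ge1}\omega_i-\kappa\sum_{k\le k_1}k\nu_k$. Letting $k_1\to\infty$ proves (\ref{eq:I0}).

By Lemma \ref{lem:large},
$$\Isc_0\ge\cc\diag\Big((1-\nu_1)\bI,\ \big(1-\kappa\nu_1-\textstyle\sum_{i\ge1}\omega_i\big)\bI\Big),$$
and $\nu_1<1$ by (B2). If $L=0$ this is positive definite. If $L>0$, adding $\omega_1\bJ(\bU_1)$ to the second block makes it so.

\textit{Expansion for the other groups.} For $i>l$ let $1+\xi_i$ be the root likelihood ratio of group $i$, let $\bS^{(i)}$ be its version of $\bS_{n_i}$ and let $\bv_i\equiv\bC_i\bh$. Then $\max_{i>l}\Vert\bv_i\Vert\to0$ and $\sum_i\Vert\bv_i\Vert^2\le\Vert\bh\Vert^2$. Lemma \ref{lem:dqm} gives $\sum_{i>l}E(\xi_i-\half\bv_i^T\bS^{(i)})^2\to0$. With uniform integrability, (\ref{eq:I0}) and the weak law of large numbers, this yields $\max_{i>l}|\xi_i|=o_P(1)$ and shows that both $\sum_{i>l}\xi_i^2$ and its mean tend to $\tfrac14\bh^T\Isc_0\bh$. Since $E(\xi_i)=-\half E(\xi_i^2)$,
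$$2\sum_{i>l}\log(1+\xi_i)=2\sum_{i>l}\xi_i-\sum_{i>l}\xi_i^2+o_P(1)=\bh^T\sum_{i>l}\bC_i\bS^{(i)}-\half\bh^T\Isc_0\bh+o_P(1).$$
Uniform integrability also gives Lindeberg's condition, so $\sum_{i>l}\bC_i\bS^{(i)}\convdist N(\bzero,\Isc_0)$.

The two sets of groups are independent. On adding their limits, the quadratic term is $-\half\bh^T\Isc\bh$ and the coefficient of $\bh$ is $N(\bzero,\Isc)$ given the $\bU_i$.
\end{proof}

\subsection{A Global Affinity Bound}

Let $K'\subset\Theta$ be a compact set with $K$ in its interior.

\begin{lemma}\label{lem:aff}
For each $\epsilon>0$ there are $\cc>0$ and events $\Esc_1$ with $P(\Esc_1)\ge1-\epsilon$ such that, for large $m$,
$$E\{\Rsc(\bh)^{1/2}I(\Esc_1)\}\le\exp(-\cc\Vert\bh\Vert^2)\qquad\text{whenever }\btheta_{\bh}\in K'.$$
\end{lemma}

\begin{proof}
Let $\btheta\in K'$, $k\ge2$ and $\delta\equiv\Vert\bgamma-\bgamma^0\Vert$. We first show that
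\begin{equation}
\rho_k(\btheta)\le\exp\big[-\cc_0\{\Vert\btau-\btau^0\Vert^2+\min(1,k\delta^2)\}\big].
\label{eq:aff1}
\end{equation}
We have $1-\rho_k=\half\Vert R_k^{1/2}-1\Vert_2^2$. By Lemmas \ref{lem:dqm} and \ref{lem:large} there is $\epsilon_0>0$ such that, for all $k\ge2$,
$$1-\rho_k(\btheta)\ge\cc(\Vert\btau-\btau^0\Vert^2+k\delta^2)\qquad\text{if }\Vert\btau-\btau^0\Vert^2+k\delta^2\le2\epsilon_0^2.$$
If $\Vert\btheta-\btheta^0\Vert\le\epsilon_0/2$, apply this with $k'=\min(k,\lfloor\epsilon_0^2/\delta^2\rfloor)\ge2$ in place of $k$. Since $\rho_k\le\rho_{k'}$ and $k'\delta^2\ge\min(k\delta^2,\epsilon_0^2/2)$, we get (\ref{eq:aff1}). On the rest of $K'$ we have $\rho_k\le\rho_2\le1-\cc$, by Lemma \ref{lem:pairs}(a), continuity and compactness. This proves (\ref{eq:aff1}).

The bound (\ref{eq:aff1}) is too weak when $k\delta^2$ is large. Choose $M$ with $P(\Vert\bA\Vert>M)\le\min(1/16,\epsilon/2)$ and put $\chi\equiv I(\Vert\bA\Vert\le M)$. As $\delta$ is bounded on $K'$, the lower bound in Lemma \ref{lem:sep} is at least $2\cc_1\delta$ for some $\cc_1>0$. Let $\mathcal T$ be the event that $\Vert\widehat\Fsc_k-\Fsc_{\ba,\bgamma^0}\Vert_\infty>\cc_1\delta$ for all $\Vert\ba\Vert\le M$. Off $\mathcal T$ we have $\Vert\widehat\Fsc_k-\Fsc_{\ba',\bgamma}\Vert_\infty\ge\cc_1\delta$ for every $\ba'$. The Cauchy--Schwarz inequality and (\ref{eq:kiefer}), applied given $\bA$, yield
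$$E(R_k^{1/2}\chi)\le P(\mathcal T,\chi=1)^{1/2}+P_{\btheta}(\mathcal T^c)^{1/2}\le C_2e^{-\cc_2k\delta^2},\qquad E\{R_k^{1/2}(1-\chi)\}\le\tfrac14 .$$
Take $x_0\ge1$ with $C_2e^{-\cc_2x_0/2}\le\tfrac14$. Then take $0<\cc_3\le\min(\cc_2/2,\cc_0/x_0)$ such that $\cc_3\Vert\btau-\btau^0\Vert^2\le\log2$ on $K'$. We obtain
\begin{equation}
E\{R_k^{1/2}\exp(\cc_3k\delta^2\chi)\}\le\exp(-\cc_3\Vert\btau-\btau^0\Vert^2).
\label{eq:aff2}
\end{equation}
Indeed, for $k\delta^2\ge x_0$ the left-hand side is at most $\half$. For $k\delta^2<x_0$ use (\ref{eq:aff1}) and $\min(1,k\delta^2)\ge k\delta^2/x_0$.

Suppose that $m_2$ groups have $n_i\ge2$, and that they contain $N_2$ observations. Then $N_2/N\ge m_2/m\ge\cc$ for large $m$. Let $\Esc_1$ be the event $\sum_{n_i\ge2}n_i\chi_i\ge N_2/2$. Markov's inequality gives $P(\Esc_1^c)\le\epsilon$. Bound $I(\Esc_1)$ by $\exp\{\cc_3\delta^2(\sum_{n_i\ge2}n_i\chi_i-N_2/2)\}$ and use independence of the groups, (\ref{eq:aff2}) and $\rho_1\le1$. The result is the bound $\exp\{-\cc_3(m_2\Vert\btau-\btau^0\Vert^2+\half N_2\delta^2)\}$, which proves the lemma.
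\end{proof}

\subsection{Final Steps}\label{sec:final}

Let $Q$ be a cube of fixed side length and let $r$ be an integer exceeding its dimension. Morrey's inequality (Adams \& Fournier, 2003, Theorem 4.12) states that $\Vert F\Vert_Q^r\le C\int_Q(|F|^r+\Vert\nabla F\Vert^r)$ for continuously differentiable $F$. Here $\Vert\cdot\Vert_Q$ is the supremum norm plus a H\"older seminorm of positive exponent. Apply it to $F=\Rsc^{3/(4r)}$, write $\Rsc^{3/4}=\Rsc^{1/4}\Rsc^{1/2}$ and use the Cauchy--Schwarz inequality. For events $\Esc\subseteq\Esc_2$, with $\Esc_2$ determined by the predictors, this gives
\begin{equation}
E\big\{I(\Esc)\Vert\Rsc^{3/(4r)}\Vert_Q^r\big\}\le C\int_Q\Big[E\{I(\Esc)\Rsc(\bh)^{1/2}\}\ 
E_{\btheta_{\bh}}\big\{I(\Esc_2)(1+\Vert\nabla\log\Rsc(\bh)\Vert^{2r})\big\}\Big]^{1/2}d\bh .
\label{eq:morrey}
\end{equation}

Under $\btheta_{\bh}$, the vector $\nabla\log\Rsc(\bh)$ is the conditional expectation, given the data, of
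$$\Big(m^{-1/2}\sum_i\nabla_{\btau}\log g_{\btau}(\bA_i),\ \ N^{-1/2}\sum_{i,j}\bs s_{ij}\Big),$$
with scores evaluated at $\btheta_{\bh}$. The first part has moments of every order that are bounded over $m$ and $K'$. The $\bs s_{ij}$ are independent and centered given the predictors and the $\bA_i$. Apply the Marcinkiewicz--Zygmund inequality under that conditioning, and then Minkowski's inequality given the predictors only. With (\ref{eq:env}) for $q=2r$,
$$E_{\btheta_{\bh}}\Big(\big\Vert N^{-1/2}\sum_{i,j}\bs s_{ij}\big\Vert^{2r}\,\Big|\,\text{predictors}\Big)\le C\Big\{N^{-1}\sum_{i,j}\psi(\bX_{ij})\Big\}^r .$$
Let $\Esc_2$ be the event that the average in braces is at most $E\{\psi(\bX)\}+1$, so that $P(\Esc_2)\to1$. Take $\Esc=\Esc_1\cap\Esc_2$. By Jensen's inequality and Lemma \ref{lem:aff}, the right-hand side of (\ref{eq:morrey}) is at most $C\int_Q\exp(-\cc\Vert\bh\Vert^2)\,d\bh$. For large $m$ this holds for every unit cube that meets $\{\bh:\btheta_{\bh}\in K\}$.

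Since $\epsilon$ in Lemma \ref{lem:aff} is arbitrary, there are two consequences. First, the H\"older norm of $\Rsc^{3/(4r)}$ on each cube is $O_P(1)$. With Lemma \ref{lem:fidi}, this shows that $\Rsc\convdist\Rsc_\infty$ in the space of continuous functions on any ball. Second, summing over cubes and using Markov's inequality,
\begin{equation}
\lim_{M\to\infty}\limsup_{m\to\infty}P\Big(\sup\{\Rsc(\bh):\Vert\bh\Vert\ge M,\ \btheta_{\bh}\in K\}\ge1\Big)=0 .
\label{eq:tail}
\end{equation}
As $\Rsc(\bzero)=1$, the maximizer $\widehat\bh$ corresponding to $\widehat\btheta$ is $O_P(1)$. The continuous process $\Rsc_\infty$ has the unique maximizer $\Isc^{-1/2}\bZ$. The argmax theorem (van der Vaart, 1998, Corollary 5.58) gives $\widehat\bh\convdist\Isc^{-1/2}\bZ$, which is Theorem \ref{thm:main}.\qed

\section{Proofs of Theorem \ref{thm:iff} and Corollary \ref{cor:inf}}\label{sec:proofIff}

Every subsequence has a further subsequence with a limiting profile. So a convergence statement holds if and only if it holds along all subsequences with a limiting profile. Along such a subsequence $m^{-1}\sum_in_i^{-1}\to\sum_k\nu_k/k$, which is zero exactly when $\nu_\infty=1$. Also, the fraction of groups larger than $k$ is at most $n/k$. Hence $\kappa>0$ implies $\nu_\infty=0$.

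\textit{Theorem \ref{thm:iff}(a) and Corollary \ref{cor:inf}(a).} If $\kappa=0$ then (\ref{eq:kappaZero}) gives the normal limit, and Slutsky's lemma gives the coverage. Let $\kappa>0$. We have
$$k\iota-(\bF_k)_{\phi\phi}=E\Big\{\mathrm{Var}\Big(\sum_{j\le k}\widetilde s_j\,\Big|\,\Dsc_k\Big)\Big\}.$$
Given $\Dsc_k$, the vector $\bA$ has an everywhere positive density. If the right-hand side were zero then $\sum_j\{Y_j\zeta(t_j)-b(\zeta(t_j))\}$, and so $\prod_jf_{\ba,\bgamma^0}$, would almost surely not depend on $\ba$. This contradicts Lemma \ref{lem:sep}. Since $\sum_k\nu_k=1$,
$$\Isc_{\phi\phi}=\iota-\kappa\sum_k\nu_k\{k\iota-(\bF_k)_{\phi\phi}\}<\iota .$$
The limit for $\widehat\phi$ is thus a mixture of centered normals, each with variance $(\Isc^{-1})_{\phi\phi}\ge1/\Isc_{\phi\phi}>1/\iota$. It is not $N(0,1/\iota)$, and the limiting coverage of (\ref{eq:CI}) is below $1-\alpha$.

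\textit{Theorem \ref{thm:iff}(b).} If $\nu_\infty=1$ use (\ref{eq:kappaZero}). For the converse, $\bG-(\bF_k)_{\btau\btau}$ is the expected conditional covariance matrix of $\nabla_{\btau}\log g_{\btau^0}(\bA)$ given $\Dsc_k$. It is positive definite, because every non-trivial linear combination of this score is a non-constant polynomial in $\bA$. So $\nu_\infty<1$ implies $(\Isc^{-1})_{\btau\btau}\ge(\Isc_{\btau\btau})^{-1}>\bG^{-1}$, and the limit is not $N(\bzero,\bG^{-1})$.

\textit{Theorem \ref{thm:iff}(c).} By part (b) we may assume $\nu_\infty=1$, so that $\Isc=\diag(\bG,\bPsi_\omega/\phi^0,\iota)$ and $E(\bPsi_\omega)=\bLam^{-1}$. If $\bPsi_\omega$ is non-random then (\ref{eq:BW}) holds. Otherwise strict convexity of the trace of the inverse gives $E\{\tr(\bPsi_\omega^{-1})\}>\tr(\bLam)$, and the limit has the wrong second moments. As the $\bU_i$ are independent, $\bPsi_\omega$ is non-random exactly when $\omega_1=0$ or $\bPsi(\bU)$ is almost surely constant.

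\textit{Corollary \ref{cor:inf}(b).} The restriction confines $\bh$ to a subspace of codimension $q$. By (\ref{eq:tail}), both maxima are attained at values of $\bh$ that are $O_P(1)$. So the statistic converges in distribution to twice the difference between the maxima of $\log\Rsc_\infty$ over the whole space and over the subspace. This is the squared distance from $\bZ$ to the image of the subspace under $\Isc^{1/2}$. Given $\Isc$, it has the $\chi^2_q$ distribution.\qed

\section{Proof of Theorem \ref{thm:global}}\label{sec:proofGlobal}

Put $\widetilde Y=Y$ and $\lambda(z)=\half z^2$ in the Gaussian case. Put $\widetilde Y=\log Y$ and $\lambda(z)=e^z-1-z$ in the Gamma case. Then $\widetilde Y_{ij}=t_{ij}+\varepsilon_{ij}$, where the errors are independent of the predictors and random effects and have density
$$\exp\{-\lambda(z)/\phi\}/\mathcal N(\phi),\qquad\mathcal N(\phi)\equiv\int\exp\{-\lambda(z)/\phi\}\,dz .$$
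We take $\ell$ to be the log-likelihood of the $\widetilde Y_{ij}$, which changes it only by a parameter-free term.

\subsection{Confining $\bgamma$ to a Compact Set}

The ratio of the density $\prod_{i,j}\half\exp(-|\widetilde Y_{ij}|)$ to the true likelihood has mean one. So it exceeds $e^N$ with probability at most $e^{-N}$. Since $E|\widetilde Y_{ij}|<\infty$, it follows that $\ell(\btheta^0)\ge-O_P(N)$.

Let $d_*=d_\sA+d_\sB+1$. The groups contain at least $\{N-m(d_*-1)\}/d_*\ge\cc N$ disjoint within-group blocks of $d_*$ observations. For each block form the square matrix with rows $(\varepsilon_{ij},\bX_{ij}^T)$. These matrices are independent and identically distributed. They are nonsingular with positive probability, because the support of $(\varepsilon,\bX^T)$ spans $\real^{d_*}$. So, with probability tending to one, at least $\cc N$ of them have smallest singular value at least $\cc$.

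In such a block, and for any $\ba$, the residuals $\widetilde Y_{ij}-\ba^T\bX_{\sA ij}-\bbeta_\sB^T\bX_{\sB ij}$ are obtained by applying the matrix to $(1,\bA_i-\ba,\bbeta_\sB^0-\bbeta_\sB)$. One of them therefore has modulus at least $\cc(1+\Vert\bbeta_\sB-\bbeta_\sB^0\Vert)$. The function $\lambda$ is convex, non-negative and zero only at the origin. Hence, for all $\btheta\in\Theta$,
$$\ell(\btheta)\le-N\big\{\cc(1+\Vert\bbeta_\sB-\bbeta_\sB^0\Vert)/\phi+\log\mathcal N(\phi)\big\}.$$
We have $\mathcal N(\phi)\ge\cc\sqrt\phi$ for $\phi\le1$, and $\mathcal N(\phi)\to\infty$ as $\phi\to\infty$. So the term in braces tends to $\infty$ as $\bgamma$ leaves compact sets. For each $\epsilon>0$ there is thus a compact set $\Gamma$ such that, for large $m$ and with probability at least $1-\epsilon$, $\ell(\btheta)<\ell(\btheta^0)$ whenever $\bgamma\notin\Gamma$.

\subsection{Excluding the Remaining Parameter Values}

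Write $\bSigma=\bL\bL^T$ with $\bL$ an arbitrary square matrix, and use the coordinates $\bs\vartheta=(\bbeta_\sA,\bL,\bbeta_\sB,\log\phi)$. Represent $\bA_i$ as $\bbeta_\sA+\bL\bz_i$ with $\bz_i$ standard normal. The likelihood ratio $\Rsc$ is then a continuously differentiable function of $\bs\vartheta$ on the whole Euclidean space, including singular $\bL$.

Choose $\delta>0$ such that $K$ contains the ball of radius $\delta$ about $\btheta^0$. Cover $\{\bs\vartheta:\bgamma\in\Gamma,\ \Vert\btheta-\btheta^0\Vert\ge\delta\}$ by the cubes of a fixed grid that meet it. The set $\{\bs\vartheta:\Vert\btheta-\btheta^0\Vert\le\delta/2\}$ is compact, so the cubes avoid it if the grid is fine enough. On the cubes $\bgamma$ stays in a compact set. We apply (\ref{eq:morrey}) in these coordinates.

Choose $d_\sA$ support points of $\bX$ whose $\sA$ parts form a basis, and take small balls $B_1,\ldots,B_{d_\sA}$ around them. Then $\max_l\inf_{\bx\in B_l}|\bv^T\bx_\sA|\ge\cc\Vert\bv\Vert$ for all $\bv$. Let $\Esc=\Esc_2$ be the event that $\sum_{i,j}\Vert\bX_{ij}\Vert\le CN$ and that each $B_l$ contains $\bX_{i1}$ for at least $\cc m$ values of $i$. For suitable constants $P(\Esc)\to1$.

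The complete data score is a sum over $(i,j)$ of terms with components
$$\lambda'(\varepsilon_{ij})\bX_{ij}/\phi,\qquad\lambda'(\varepsilon_{ij})\bX_{\sA ij}\bz_i^T/\phi,\qquad\{\lambda(\varepsilon_{ij})-E_\phi\lambda(\varepsilon)\}/\phi .$$
Under $\bs\vartheta$ their laws given the predictors depend only on $\phi$. By the Minkowski and Jensen inequalities, the second expectation on the right of (\ref{eq:morrey}) is at most $CN^{2r}$.

For the first expectation put $M\equiv\Vert\bbeta_\sA\Vert+\Vert\bL\Vert$. Either $\bbeta_\sA$ or a column of $\bL$ has norm at least $\cc M$. So for large $M$ there is a ball $B_l$ on which the normal variable $t$ has absolute mean or standard deviation at least $\cc M$. In either case $P_{\bs\vartheta}(|t|\le2\sqrt M\,|\,\bx)\le CM^{-1/2}$. By Markov's inequality, for $\bx\in B_l$,
$$P_{\bs\vartheta}(|\widetilde Y|\le\sqrt M\,|\,\bx)+P(|\widetilde Y|>\sqrt M\,|\,\bx)\le CM^{-1/2}.$$
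By the Cauchy--Schwarz inequality, a group with $\bX_{i1}\in B_l$ has affinity, given the predictors, at most $CM^{-1/4}$. This is at most $M^{-1/5}$ once $M\ge M_0$, for some $M_0\ge e$. Hence $E\{I(\Esc)\Rsc^{1/2}\}\le M^{-\cc m}$ for $M\ge M_0$.

The part of the cubes with $M\le M_0$ is compact. On it $\rho_2$ is continuous and less than one, even for singular $\bSigma$. Indeed, given the predictors, the covariance of $\widetilde Y_1$ and $\widetilde Y_2$ determines $\bSigma$. The variance then determines $\phi$, since $\mathrm{Var}(\varepsilon)$ equals $\phi$ or $\mathrm{trigamma}(1/\phi)$. The mean then determines the fixed effects. So $E(\Rsc^{1/2})\le e^{-\cc m}$ there, by (B2).

Summing (\ref{eq:morrey}) over the cubes, we find that for large $m$
$$P\big(\Esc,\ \Rsc\ge1\text{ somewhere on the cubes}\big)\le CN^r\int(e+M)^{-\cc m}\,d\bbeta_\sA\,d\bL\le CN^re^{-\cc m/2}.$$
This tends to zero because $\log N=o(m)$. Together with the previous subsection, it shows that with probability tending to one $\ell(\btheta)<\ell(\btheta^0)$ for all $\btheta\in\Theta\setminus K$. Part (a) follows.

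\subsection{Sharpness}

Take $\bX_\sA=1$, intercept variance $\sigma^2=\epsilon\phi^0/5$, $n_2=\cdots=n_m=2$ and $n_1=N-2(m-1)$. For large $m$ we have $n_1\ge n$. The supremum of $\ell$ over $\Theta$ is at least its limit at the boundary point with intercept $\beta_\sA^0+U_1$, intercept variance zero and $\bgamma=\bgamma^0$. Let $\bar e_i$ be $U_i$ plus the mean error in group $i$. The log-likelihood of group $i$ at this boundary point, minus that at $\btheta^0$, equals
$$\half\log\Big(1+\frac{n_i\sigma^2}{\phi^0}\Big)-\frac{n_i(\bar e_i-U_1)^2}{2\phi^0}+\frac{\bar e_i^{\,2}}{2(\sigma^2+\phi^0/n_i)}.$$
For $i=1$ this is at least $\half\epsilon m-O_P(1)$. Given $U_1$, the terms with $i\ge2$ are independent and identically distributed, with mean at least $-(\sigma^2+U_1^2)/\phi^0$. This exceeds $-2\epsilon/5$ on the event $|U_1|<\sigma$, whose probability is greater than $2/3$. On that event $\sup_\Theta\ell-\ell(\btheta^0)\ge\epsilon m/10-o_P(m)$. But $\max_K\ell-\ell(\btheta^0)=O_P(1)$ by Section \ref{sec:final}. This proves part (b).\qed

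\section{Verification of (\ref{eq:link}) and the Bounds in (B3)}\label{sec:verify}

In the Gaussian model $s\sim N(0,1/\phi)$, so case (i) applies.

For Gamma responses the law of $Y/\mu$ depends only on $\phi$, and $s=(\zeta'/|\zeta|)(Y/\mu-1)/\phi$. The ratio $\zeta'/|\zeta|$ equals $1$ for the log link and is at most $1/\epsilon$ for (\ref{eq:repair}). Case (i) applies to both.

For Inverse Gaussian responses and positive integers $q$,
$$E(Y^q)=\mu^q\sum_{l=0}^{q-1}\frac{(q-1+l)!}{l!\,(q-1-l)!}\Big(\frac{\phi\mu}{2}\Big)^l,\qquad\mu^2=\frac1{2|\zeta|}.$$
Hence $(E|s|^q)^{1/q}\le C(\zeta'+\zeta'/|\zeta|)$. For the log link this is at most $C(1+e^{-2t})$, which is case (ii). For (\ref{eq:repair}) it is bounded, which is case (i).

In the logistic model $|s|\le1$, and in the Poisson model $E|s|^q\le C(1+e^{qt})$. In all of these examples $\zeta'$ and $\mu$ grow at most exponentially and $E(Y^4)$ is a polynomial in $\mu$, which gives (\ref{eq:link}).

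\section*{References}

\bib Adams, R.A. \& Fournier, J.J.F. (2003). \textit{Sobolev Spaces, Second Edition.} Amsterdam: Academic Press.

\bib Bickel, P.J., Klaassen, C.A.J., Ritov, Y. \& Wellner, J.A. (1993). \textit{Efficient and Adaptive Estimation for Semiparametric Models.} Baltimore: Johns Hopkins University Press.

\bib Bickel, P.J. \& Kleijn, B.J.K. (2012). The semiparametric Bernstein--von Mises theorem. \textit{The Annals of Statistics}, \textbf{40}, 206--237.

\bib Ibragimov, I.A. \& Has'minskii, R.Z. (1981). \textit{Statistical Estimation: Asymptotic Theory.} New York: Springer.

\bib Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. \textit{Sankhy\=a, Series A}, \textbf{44}, 173--212.

\bib Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. \textit{The Annals of Statistics}, \textbf{41}, 177--195.

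\bib Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \textit{Pacific Journal of Mathematics}, \textbf{11}, 649--660.

\bib Le Cam, L. \& Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. \textit{The Annals of Statistics}, \textbf{16}, 483--520.

\bib Plackett, R.L. (1954). A reduction formula for normal multivariate integrals. \textit{Biometrika}, \textbf{41}, 351--360.

\bib van der Vaart, A.W. (1998). \textit{Asymptotic Statistics.} Cambridge: Cambridge University Press.

\end{document}
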